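# Cubic Regularization Adapts to Every Order of Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much a regularized Taylor method can gain when its regularization parameter is allowed to fall far below the Lipschitz constant. For convex composite problems on $\mathbb R^n$, we analyze a cubic regularized Newton method with a cyclically refreshed parameter and a randomized backtracking step. The method uses no problem constants, no momentum and no derivatives beyond the second. For every $q\ge2$, if the smooth part has a Lipschitz $q$th derivative, the optimality gap is almost surely $\mathcal O((\ln k/k)^q)$. Up to the logarithm, this is the rate of the $q$th-order tensor method. On every convex real-analytic function that has a minimizer, the method converges linearly, however singular the Hessian is at the solution. The constants depend on $n$. We also show that tensor steps of order $p\ge3$ lack this adaptivity: on a convex polynomial in two variables, no choice of regularization parameters and damping factors gives a monotone method a rate better than $k^{-p-\delta}$. The main tool is a potential function built from the $\mathrm{SL}_n$-invariants of Taylor polynomials.

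## 1 Introduction

### 1.1 Motivation

A tensor method of order $p$ moves from $x$ along

$$
d\in\operatorname*{argmin}_{h\in\mathbb R^n}\ \sum_{j=1}^p\frac1{j!}\mathrm D^jf(x)[h]^j+\frac{\sigma}{(p+1)!}\|h\|^{p+1}+\psi(x+h). \tag{1}
$$

He, Jiang, Jiang, Zhang and Zhang [1] choose $\sigma$ from a stored history of local Lipschitz estimates. Their method HAR attains the convex rate $\mathcal O(k^{-p})$ without knowing the Lipschitz constant. They also argue that old estimates should be discarded, since the global constant can be far too pessimistic. Their cyclic and sliding-window variants, HAR-C and HAR-S, perform well numerically for $p=2$. The guarantees for these variants, however, show no benefit from forgetting.

This raises the question of what freedom in the regularization parameter can actually achieve. Degenerate minimizers are the natural test. Flat directions require $\sigma\to0$, while other directions may have a Hessian that changes abruptly and makes a weakly regularized step overshoot. We show that the gain can be exponential for $p=2$, and that there is essentially no gain for $p\ge3$.

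### 1.2 Main contributions

We analyze one second-order method, Algorithm 1, and prove three results.

- **Every finite order of smoothness.** If $\mathrm D^qf$ is $\nu$-Hölder, the gap is $\mathcal O((\ln k/k)^{q+\nu-1})$, almost surely and in expectation (Theorem 3.1). The method does not know $q$ or $\nu$. On $C^\infty$ problems it therefore converges faster than every power of $k$.
- **Analytic functions.** If $f$ is convex, real analytic and has a minimizer, the convergence is almost surely linear. The same holds for composite problems with a bounded sublevel set and a semialgebraic $\psi$ (Theorem 3.2 and Corollary 3.1).
- **A limit for higher orders.** For $p\ge3$, no monotone method that moves along (1) improves on the exponent $p$ over all convex polynomials, even if it chooses its parameters with full knowledge of $f$ (Theorem 4.1). The same is true for $p\le2$ when $\sigma$ is bounded away from zero, as it is in HAR, HAR-C and HAR-S.

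The constants in the upper bounds depend on the dimension and are not explicit. In fixed dimension, cutting-plane methods converge linearly on all convex problems. Our results therefore concern the behavior of Newton's method, and do not improve oracle complexity.

### 1.3 Related works

**Global rates of second-order methods.** Cubic regularization has the convex rate $\mathcal O(k^{-2})$ [2]. The closest work to ours is the super-universal Newton method of Doikov, Mishchenko and Nesterov [3]. It adapts to Hölder continuity of the second or third derivative and reaches $\mathcal O(k^{-3})$. Stepsize versions appear in [4]. With acceleration, second-order methods reach $\mathcal O(k^{-5})$ up to logarithms under third-order smoothness; see [5] and the recent study [6]. These bounds are dimension-free and make no use of smoothness beyond the third derivative. Some dependence on $n$ is needed to go further, since the hard instance for third-order methods in [7] is a quartic polynomial.

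**Degenerate minimizers.** Linear or faster convergence of Newton-type methods is known under Hessian stability [8], quasi-self-concordance [9], uniform convexity of degree at most four [3], and the Polyak–Łojasiewicz condition [10]. The classical local theory at singular points needs regularity assumptions on the singularity [11]. Gradient descent with adaptive steps is nearly linear under quartic growth [12]. To our knowledge, no earlier result for Newton's method covers all convex analytic functions.

**Techniques.** The cyclic refresh comes from HAR-C, and a dynamic budget is suggested in [1]. Backtracking along a rejected model step appears in [13], and random relaxation of a stepsize in [14]. We use Schulz's normal form for convex functions of finite type [15]. Comparing orbit norms with invariant polynomials goes back to Kempf and Ness [16], and Gressman [17] used this comparison in harmonic analysis. Lemma 3.2 is motivated by the behavior of Catlin's multitype along null directions [18].

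## 2 Preliminaries

We consider

$$
\min_{x\in\mathbb R^n}\ F(x)=f(x)+\psi(x),
$$

where $f:\mathbb R^n\to\mathbb R$ is convex and twice continuously differentiable, and $\psi$ is proper, closed and convex. We assume that $\mathcal F=\{x:F(x)\le F(x^0)\}$ is bounded, with diameter $R>0$. Let $X^\star$ be the solution set and $\Delta(x)=F(x)-\min F$. Let $\mathbb B$ be the closed unit ball, and let $\Lambda$ be the maximum of $\|\nabla^2f\|$ on $\mathcal F+\mathbb B$. Define

$$
\rho_x(h)=f(x+h)-f(x)-\langle\nabla f(x),h\rangle,\qquad 
\ell_x(h)=\psi(x)-\psi(x+h)-\langle\nabla f(x),h\rangle .
$$

The function $\rho_x$ is convex and nonnegative, $\ell_x$ is concave, both vanish at $0$, and

$$
F(x)-F(x+h)=\ell_x(h)-\rho_x(h). \tag{2}
$$

For a differentiable convex function $g$, the *section* at $x$ of height $e>0$ is

$$
\{h:\ g(x+h)-g(x)-\langle\nabla g(x),h\rangle\le e\}.
$$

We denote its volume by $V_g(x,e)$. We use two standard facts of convex analysis [19].

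**(C1)** A finite convex function that is affine on a line is affine, with the same slope, on every parallel line. Hence a convex polynomial $P$ with $P(0)=0<P(h)$ for $h\ne0$ has only bounded sections. Indeed, an unbounded section would make $P$ affine on a ray, hence on a line, and hence zero on a line through the origin.

**(C2)** Let $g_i\to g$ locally uniformly, where all these functions are convex and differentiable, and let $x_i\to x$. Then $\nabla g_i(x_i)\to\nabla g(x)$. If the sections of $g$ are bounded, it follows that $V_{g_i}(x_i,e)\to V_g(x,e)$ for every $e>0$.

For $q\ge2$, let $\mathcal P$ be the space of polynomials on $\mathbb R^n$ of degree at most $q$ with no constant or linear term. Put $\|P\|=\max_{\mathbb B}|P|$, and let $P^{(j)}$ be the homogeneous part of degree $j$. The group $\mathrm{SL}_n(\mathbb R)$ acts on $\mathcal P$ by $P\mapsto P\circ A$.

**Fact 2.1** (Hilbert; Birkes [20] for the real field). *The algebra of $\mathrm{SL}_n(\mathbb R)$-invariant polynomials on $\mathcal P$ is finitely generated. If all nonconstant homogeneous invariants vanish at $P$, then $0$ lies in the closure of the orbit of $P$.*

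We call a continuous function $w:[0,1]\to[0,\infty)$ *$\kappa$-Remez* if

$$
\max_{[0,1]}w\le(4/|\omega|)^\kappa\sup_\omega w
$$

for every measurable $\omega\subseteq[0,1]$ of positive measure.

**Fact 2.2.** *(a) (Remez inequality.) The absolute value of a univariate polynomial of degree at most $m$ is $m$-Remez.*

*(b) (Brudnyi [21].) Let $I$ be holomorphic in a complex ball of radius $2a$ with a real center. There is $\kappa$ such that $t\mapsto|I((1-t)y+ty')|$ is $\kappa$-Remez for all $y,y'$ in the concentric real ball of radius $a$.*

## 3 Algorithm Design and Convergence Analysis

The method runs in cycles whose budgets double. The regularization parameter is refreshed at the start of a cycle. Within the cycle, it is halved whenever the predicted decrease is small, and it is never increased. Overshooting is handled by backtracking, so one badly behaved iterate does not make later steps conservative.

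> **Algorithm 1: Cyclic cubic regularization with random backtracking**
>
> **Input:** $x^0\in\operatorname{dom}\psi$ and $M_0>0$. Set $k=0$.
>
> **For** $i=1,2,\dots$, set $B=2^i$, $r=r_i:=i\,2^{-i}$ and $M=M_0$. Then repeat the following $B$ times.
>
> 1. Set $k\leftarrow k+1$, $x=x^{k-1}$ and $\sigma=M/r^3$.
> 2. Compute $d$ from (1) with $p=2$, and put $N=\ell_x(d)$.
> 3. If $N<M$, take a *null* iteration: $x^k=x$ and $M\leftarrow M/2$.
> 4. Otherwise let $\bar s=\min\{1,r/\|d\|\}$, and let $s$ be the largest of $\bar s,\bar s/2,\bar s/4,\dots$ with $\rho_x(sd)\le sN/2$. Draw $u$ uniformly from $[1/2,1]$, independently of the past, and set $x^k=x+usd$.

The optimality condition for the convex subproblem (1) gives

$$
N\ge\langle\nabla^2f(x)d,d\rangle+\frac{M\|d\|^3}{2r^3}. \tag{3}
$$

Backtracking terminates because $\rho_x(sd)=\mathcal O(s^2)$, and it uses only function values. By (2) and convexity, $F(x+tsd)\le F(x)-tsN/2$ for $t\in[0,1]$. Thus the segment $[x,x+sd]$ lies in $\mathcal F$ and has length at most $r$, and

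$$
F(x^k)\le F(x^{k-1})-sN/4. \tag{4}
$$

The difficulty is that $s$ can be arbitrarily small. This happens when the Hessian at $x$ misses most of the curvature along $d$. We will show that such a step leads to a less degenerate point, while a step of random length rarely leads to a much more degenerate one.

The determinant of the Hessian is a tempting measure of degeneracy. However, a positive definite matrix polynomial can grow in one direction and shrink in another while its determinant stays constant. We instead use the volumes of the sections at all heights. The first lemma expresses these volumes through finitely many polynomials.

**Lemma 3.1.** *There are polynomials $I_1,\dots,I_J$ on $\mathcal P$, exponents $w_j>0$ and a constant $C_0$, all depending only on $n$ and $q$, with the following properties. Put $W_j=|I_j|^{1/w_j}$ and $\alpha_j=(\deg I_j)/w_j$. Then $0<\alpha_j\le n/2$. Moreover, let $b\ge0$ be a convex function on $\mathbb R^n$ with $b(0)=0$ and bounded sublevel sets. If $e>0$ and $P\in\mathcal P$ satisfies $|b-P|\le b/2$ on $S=\{b\le e\}$, then*

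$$
\Big|\ln\operatorname{vol}(S)+\max_j\big(\ln W_j(P)-\alpha_j\ln e\big)\Big|\le C_0. \tag{5}
$$

*Proof.* Choose nonconstant generators $I_j$ of the invariant algebra, each homogeneous of some degree $a_{jl}$ in every part $P^{(l)}$. Put $w_j=\frac1n\sum_{l=2}^q l\,a_{jl}$. Then $\alpha_j\le n/2$, and for $c>0$ and $\det A>0$,

$$
W_j(cP)=c^{\alpha_j}W_j(P),\qquad W_j(P\circ A)=\det A\cdot W_j(P).
$$

Let $W=\max_jW_j$. Dividing $b$ and $P$ by $e$, we may assume $e=1$. We must bound $\operatorname{vol}(S)W(P)$ above and below.

By John's theorem, $z+A\mathbb B\subseteq S\subseteq z+nA\mathbb B$ for some $z$ and some $A$ with $\det A>0$. Since $0\in S$, we have $\|A^{-1}z\|\le n$. The polynomial $P\circ A$ is bounded by $3/2$ on the unit ball centered at $A^{-1}z$, so $\|P\circ A\|\le C$. Hence $\det A\cdot W(P)\le C'$, which gives the upper bound.

For the lower bound, consider the closed cone

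$$
\mathcal M=\{Q\in\mathcal P:\ \|Q\|\le\|Q\circ A\|\text{ for all }A\in\mathrm{SL}_n(\mathbb R)\}.
$$

By Fact 2.1, $W>0$ on $\mathcal M\setminus\{0\}$. By compactness and scaling, there is $c>0$ such that $W(Q)\ge c$ whenever $Q\in\mathcal M$ and $\|Q\|\ge1/2$.

Take any $t>0$ with $t^nW(P)<c$. An element of least norm in the orbit closure of $P(t\,\cdot)$ belongs to $\mathcal M$ and has $W<c$. Its norm is therefore below $1/2$. So $|P|<1/2$ on an ellipsoid $tA\mathbb B$ with $\det A=1$. This ellipsoid contains $0$ and does not meet $\{b=1\}$, where $P\ge1/2$. It is thus contained in $S$, and $\operatorname{vol}(S)\ge t^n\operatorname{vol}(\mathbb B)$. Taking the supremum over $t$ gives $\operatorname{vol}(S)W(P)\ge c\operatorname{vol}(\mathbb B)$. ∎

The next lemma shows that moving along an almost null direction of the Hessian shrinks some section by an arbitrarily large factor.

**Lemma 3.2.** *For every $G>0$ there is $\theta=\theta(n,q,G)\in(0,1/2]$ with the following property. Let $b\ge0$ be convex and differentiable, with $b(0)=0$ and bounded sublevel sets. Suppose that $P\in\mathcal P$, $v\in\mathbb R^n$ and $e>0$ satisfy*

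$$
|b-P|\le\theta b\ \text{ on }\{b\le e/\theta\},\qquad b(v)=e,\qquad |P^{(2)}(v)|\le\theta e .
$$

*Then $V_b(tv,e')\le\exp(-G)\,V_b(0,e')$ for some $t\in[0,1/2]$ and $e'\in(0,e]$.*

*Proof.* Suppose there are counterexamples $(b_i,P_i,v_i)$ with $\theta_i\to0$.

*Step 1: passing to a convex polynomial.* The statement is invariant under scaling and linear changes of variables. We may therefore assume that $e=1$ and, by John's theorem, that $\{b_i\le1\}$ lies in $2n\mathbb B$ and contains a ball of radius one. On that ball $|P_i|\le2$. Along a subsequence, $P_i\to P$ and $v_i\to v$.

On any fixed ball about the origin, the $P_i$ are uniformly bounded. For large $i$, the function $b_i$ cannot reach the value $1/\theta_i$ there, since at such a point $P_i\ge1/(2\theta_i)$. Hence $b_i\to P$ locally uniformly.

It follows that $P$ is convex and nonnegative, and that $P\ge1$ on the sphere of radius $2n$. Also $P(v)=1$ and $P^{(2)}(v)=0$. If $P(h)=0$, then $P$ vanishes on $[0,h]$ and thus on $\mathbb Rh$, which forces $h=0$. By (C1) and (C2),

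$$
V_P(tv,e)\ge\exp(-G)\,V_P(0,e)\qquad\text{for all }t\in[0,1/2],\ e\in(0,1]. \tag{6}
$$

*Step 2: passing to a weighted homogeneous polynomial.* We recall the normal form of [15]. By convexity,

$$
E_m=\{h:\ P(th)=\mathcal O(|t|^m)\text{ as }t\to0\}
$$

is a subspace. Moreover $E_2=\mathbb R^n$ and $E_{q+1}=\{0\}$. Choose coordinates and integers $m_1,\dots,m_n\ge2$ such that $E_m$ is spanned by the coordinate vectors with $m_j\ge m$. Let $A_e=\operatorname{diag}(e^{1/m_j})$, and give the $j$th coordinate the weight $1/m_j$.

Convexity gives $P(A_eh)=\mathcal O(e)$ as $e\to0$ for each $h$. So $P$ has no monomials of weight below one, and

$$
P(A_e\,\cdot)/e\to P_*,
$$

where $P_*$ is the part of $P$ of weight one. This polynomial is convex and nonnegative, and $P_*(A_eh)=eP_*(h)$.

The zero set of $P_*$ is a subspace invariant under every $A_e$. If it were nontrivial, it would contain some $h\ne0$ supported on coordinates with a single exponent $m$. But then $P_*(h)=\lim_{t\downarrow0}P(th)/t^m\ne0$, because $h\notin E_{m+1}$. Thus $P_*$ is positive away from the origin.

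Since $P^{(2)}(v)=0$, we have $v\in E_3$. Let $m=\min\{m_j:v_j\ne0\}>2$. As $e\to0$, the point $A_e^{-1}(e^{1/m}v)$ tends to the part $v_*\ne0$ of $v$ with exponent $m$. Apply (6) with $t=e^{1/m}$ and height $\eta e$, and let $e\to0$. By (C2),

$$
V_{P_*}(v_*,\eta)\ge\exp(-G)\,V_{P_*}(0,\eta)=c\,\eta^{\sum_j1/m_j}\qquad(\eta>0). \tag{7}
$$

Write $h=(y,z)$, where $y$ collects the coordinates with $m_j=2$. Then

$$
P_*(y,z)=Q(y)+\langle y,\Theta(z)\rangle+\Gamma(z),
$$

where $Q$ is a positive definite quadratic form and the components of $\Theta$ have weight $1/2$. The Hessian in $z$ is positive semidefinite for every $y$, so $\Theta$ is affine. No coordinate of $z$ has weight $1/2$, so $\Theta=0$.

Write $v_*=(0,z_*)$, and define

$$
g(z)=\Gamma(z_*+z)-\Gamma(z_*)-\langle\nabla\Gamma(z_*),z\rangle,\qquad S_\eta=\{g\le\eta\}.
$$

Let $\alpha$ be the sum of the weights of the $z$-coordinates. The section of $P_*$ at $v_*$ of height $\eta$ lies in $\{Q\le\eta\}\times S_\eta$. Hence (7) implies

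$$
\operatorname{vol}(S_\eta)\ge c\,\eta^\alpha. \tag{8}
$$

*Step 3: contradicting (8).* Since $\Gamma(tz_*)=t^m\Gamma(z_*)$ for $t>0$, the vector $\phi=\nabla^2\Gamma(z_*)z_*$ is nonzero. Let $\eta\le1$, $z\in S_\eta$ and $w=\pm\sqrt\eta\,z_*$. Convexity gives

$$
\langle\nabla g(w),z\rangle\le g(z)-g(w)+\langle\nabla g(w),w\rangle\le C\eta .
$$

Here $\nabla g(w)=\pm\sqrt\eta\,\phi+\mathcal O(\eta)$, and $S_1$ is bounded. Therefore $|\langle\phi,z\rangle|\le C\sqrt\eta$ on $S_\eta$.

For $z\in S_\eta$, the polynomial $t\mapsto g(tz)$ is bounded by $\eta$ on $[0,1]$, and hence by $C\eta$ on $[-1,0]$. By convexity, $-S_\eta\subseteq CS_\eta$. The symmetric body $S_\eta-S_\eta$ thus lies in $(1+C)S_\eta$. By Brunn's theorem, its largest slice parallel to $\phi^\perp$ is the central one. Consequently,

$$
\operatorname{vol}(S_\eta)\le C\sqrt\eta\ \operatorname{vol}(S_\eta\cap\phi^\perp). \tag{9}
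$$

The last volume is taken within $\phi^\perp$, and equals one if $\phi^\perp=\{0\}$.

Among the indices with $\phi_j\ne0$, choose $l$ with the smallest exponent $m_l$. We claim that

$$
\operatorname{vol}(S_\eta\cap\phi^\perp)\le C\eta^{\alpha-1/m_l}\qquad(\eta>0). \tag{10}
$$

This is trivial if $\phi^\perp=\{0\}$. Otherwise, parametrize $\phi^\perp$ by the other coordinates $z'$, using $z_l=-\sum_{j\ne l}\phi_jz_j/\phi_l$. Let $\tilde g(z')$ be the resulting restriction of $g$.

The substitution involves only coordinates of weight at most $1/m_l$. Hence, as $e\to\infty$,

$$
\tilde g(A_ez')/e\to\Gamma(\bar z),
$$

where $\bar z$ has the coordinates $z'$ together with $\bar z_l=-\sum_{j\ne l,\ m_j=m_l}\phi_jz_j/\phi_l$. The limit is a convex polynomial that is positive for $z'\ne0$. By (C2), $\operatorname{vol}\{\tilde g\le e\}$ is of exact order $e^{\alpha-1/m_l}$ as $e\to\infty$.

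Now apply Lemma 3.1 in the variables $z'$, with $b=P=\tilde g$. It shows that $1/\operatorname{vol}\{\tilde g\le e\}$ is comparable, uniformly over all $e>0$, to a maximum of finitely many powers of $e$. By the behavior at infinity, $e^{-(\alpha-1/m_l)}$ is one of these powers. This proves (10).

Combining (8), (9) and (10) gives $c\le C\eta^{1/2-1/m_l}$ for all $\eta\le1$. This is impossible, since $m_l>2$. ∎

We now construct the potential. Assume $f\in C^q$, and fix $\lambda,E>0$. These two numbers are used only in the analysis. Put

$$
b_x(h)=\rho_x(h)+\tfrac\lambda2\|h\|^2,\qquad V(x,e)=\operatorname{vol}\{b_x\le e\}.
$$

Note that $V_{b_x}(h,e)=V(x+h,e)$. Define

$$
\Phi(x)=\sum_{j=1}^J\ \inf_{0<e\le E}\Big(\alpha_j\ln\frac eE-\ln V(x,e)\Big).
$$

We have $V(x,e)\le C(e/\lambda)^{n/2}$ and $\alpha_j\le n/2$, so each term is at least $-\frac n2\ln(E/\lambda)-C$. For $x\in\mathcal F$, the set $\{b_x\le E\}$ contains a ball of radius $\min\{1,\sqrt{E/(\Lambda+\lambda)}\}$. Taking $e=E$ therefore bounds each term from above, and we obtain

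$$
\sup_{\mathcal F}\Phi-\inf_{\mathcal F}\Phi\le C(n,q)\ln\Big(2+\frac{E+\Lambda}\lambda\Big). \tag{11}
$$

Say that $P\in\mathcal P$ *$\theta$-represents* $b_x$ if $|b_x-P|\le\theta b_x$ on $\{b_x\le E\}$. Smoothness enters through two conditions.

- **(A$_\theta$)** For every $x\in\mathcal F$, the degree-$q$ Taylor polynomial $P_x$ of $b_x$ at the origin $\theta$-represents $b_x$.
- **(B$_\kappa$)** For every segment $(y_t)_{t\in[0,1]}$ in $\mathcal F$ of length at most $r$, there are $Q_t\in\mathcal P$ that $\frac12$-represent $b_{y_t}$, such that each function $t\mapsto W_j(Q_t)$ is $\kappa$-Remez.

**Lemma 3.3.** *Assume (B$_\kappa$), fix such a segment, and let $u$ be uniform on $[1/2,1]$. There is a random variable $\xi\ge0$ with $\mathbb E\exp(\xi/(2\kappa))\le1+8J$ for which the following holds. If $G\ge0$ and $V(y_t,e')\le\exp(-G)V(y_0,e')$ for some $t\in[0,1]$ and $e'\in(0,E]$, then*

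$$
\Phi(y_u)\ge\Phi(y_0)+G-J(\xi+2C_0).
$$

*In particular, this always holds with $G=0$.*

*Proof.* Let $\xi$ be the least number such that $W_j(Q_u)\ge\exp(-\xi)\max_tW_j(Q_t)$ for all $j$. By the Remez property, the set on which $W_j(Q_t)$ is below $\exp(-a)$ times its maximum has measure at most $4\exp(-a/\kappa)$. Thus $\mathbb P(\xi>a)\le8J\exp(-a/\kappa)$, which gives the moment bound.

By (5), $-\ln V(y_u,e)\ge-\ln V(y_0,e)-\xi-2C_0$ for all $e\le E$. So no term of $\Phi$ decreases by more than $\xi+2C_0$.

Let $j$ attain the maximum in (5) for $Q_t$ at height $e'$. For every $e\le E$,

$$
\begin{aligned}
\alpha_j\ln e-\ln V(y_u,e)&\ge\ln W_j(Q_u)-C_0\\
&\ge\ln W_j(Q_t)-\xi-C_0\\
&\ge\alpha_j\ln e'-\ln V(y_t,e')-\xi-2C_0\\
&\ge\alpha_j\ln e'-\ln V(y_0,e')+G-\xi-2C_0 .
\end{aligned}
$$

Hence the $j$th term of $\Phi$ increases by at least $G-\xi-2C_0$. ∎

We can now analyze one cycle of the algorithm.

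**Lemma 3.4.** *For $q\ge2$ and $\kappa\ge1$, there are $\theta\in(0,1/2]$ and $C_1$, depending only on $n,q,\kappa$, with the following property. Consider a cycle with budget $B$, radius $r$ and initial gap $\bar\Delta$. Let*

$$
\epsilon\in(0,\bar\Delta),\qquad \tau\in(0,1],\qquad E\in[\tau\epsilon,M_0],\qquad \lambda=\tau\epsilon/r^2 .
$$

*Assume (A$_\theta$) and (B$_\kappa$), and assume that $\tau\operatorname{dist}(x,X^\star)\le r$ whenever $\Delta(x)\le\bar\Delta$. If*

$$
B>C_1\Big[\frac1\tau\ln\frac{\bar\Delta}\epsilon+\frac{\bar\Delta}E+\ln\Big(2+\frac{M_0+\Lambda}{\tau\epsilon}\Big)\Big], \tag{12}
$$

*then the cycle ends with gap at most $\epsilon$, with conditional probability at least $1-\exp(-B)$.*

*Proof.* Put $K=2\kappa(1+\ln(1+8J))$ and $G=2J(K+2C_0)$, and take $\theta=\theta(n,q,G)$ from Lemma 3.2. Let $\xi_k$ be the variable of Lemma 3.3 for the segment $[x,x+sd]$ of iteration $k$, with $\xi_k=0$ for null iterations. The conditional moment bounds and Markov's inequality give

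$$
\mathbb P\Big(\sum_k\xi_k>KB\Big)\le(1+8J)^B\exp\Big(-\frac{KB}{2\kappa}\Big)=\exp(-B).
$$

Suppose that $\sum_k\xi_k\le KB$ and that the final gap exceeds $\epsilon$. We count three kinds of iterations and contradict (12). At the current point $x$, write $H=\nabla^2f(x)$ and

$$
\delta=\min\{\tau\Delta(x),E\}\ge\tau\epsilon.
$$

The number $\delta$ does not increase during the cycle.

*Null iterations.* Let $x^\star$ be the minimizer nearest to $x$, and put $h=\tau(x^\star-x)$, so that $\|h\|\le r$. For $t\in[0,1]$, convexity and (2) give

$$
\ell_x(th)\ge t\tau\Delta(x)+\rho_x(th)\ge b_x(th),
$$

because $\lambda\|th\|^2\le t\tau\epsilon$. Let $w=th$, where $t\le1$ is the largest number with $b_x(th)\le E$. Either $t=1$ or $b_x(w)=E$. In both cases $\ell_x(w)\ge\max\{\delta,b_x(w)\}$.

By (A$_\theta$), $|P_x|\le2b_x(w)$ on $[0,w]$. Equivalence of norms on univariate polynomials gives $\gamma=\gamma(q)\in(0,1]$ with

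$$
\langle Hw,w\rangle\le2P_x^{(2)}(w)\le\ell_x(w)/\gamma .
$$

Comparing $d$ with $\gamma w$ in the subproblem, we find

$$
N\ge\gamma\ell_x(w)-\frac{\gamma^2}2\langle Hw,w\rangle-\frac M6\ge\frac{\gamma\delta}2-\frac M6 .
$$

Thus $N<M$ implies $M/2\ge c_1\delta$, where $c_1=\gamma/8$. Since $M_0\ge E$, induction shows that

$$
M\ge c_1\delta\ge c_1\tau\epsilon \tag{13}
$$

throughout the cycle. There are therefore at most $\log_2(M_0/(c_1\tau\epsilon))$ null iterations.

*Productive iterations.* Put $c_2=\theta c_1^2/6$. Call a non-null iteration productive if $sN\ge c_2\delta$. By (4), it either multiplies the gap by at most $1-c_2\tau/4$ or reduces it by at least $c_2E/4$. The number of productive iterations is at most

$$
\frac4{c_2}\Big(\frac1\tau\ln\frac{\bar\Delta}\epsilon+\frac{\bar\Delta}E\Big).
$$

*Blocked iterations.* In every remaining iteration, $N\ge M$ and $sN<c_2\delta$. We have

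$$
\bar sN\ge M/2,\qquad M\|d\|^2/r^2\le2N .
$$

These inequalities follow from $N\ge M$ when $\|d\|\le r$, and from (3) when $\|d\|>r$. Together with (13), they give

$$
s<\bar s,\qquad s\le c_2/c_1,\qquad \lambda\|d\|^2\le2N/c_1 .
$$

Put $e=sN$, so that $e\le\theta E$. The trial value $2s$ was rejected, and hence $b_x(2sd)>e$. Choose $v\in[0,2sd]$ with $b_x(v)=e$. By (3),

$$
0\le P_x^{(2)}(v)\le2s^2\big(\langle Hd,d\rangle+\lambda\|d\|^2\big)\le\frac{6s}{c_1}\,e\le\theta e .
$$

Lemma 3.2 applies to $b_x$, $P_x$ and $v$. It gives a point $y\in[x,x+sd]$ and a height $e'\le E$ with $V(y,e')\le\exp(-G)V(x,e')$.

By Lemma 3.3, each blocked iteration increases $\Phi$ by at least $G-J(\xi_k+2C_0)$. Every other iteration decreases $\Phi$ by at most $J(\xi_k+2C_0)$. If $n_b$ iterations are blocked, then

$$
Gn_b\le\sup_{\mathcal F}\Phi-\inf_{\mathcal F}\Phi+J(K+2C_0)B .
$$

Using (11), $\lambda\ge\tau\epsilon$ and the choice of $G$, we obtain

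$$
n_b\le\frac B2+C\ln\Big(2+\frac{M_0+\Lambda}{\tau\epsilon}\Big).
$$

The three counts add up to $B$. This contradicts (12) when $C_1$ is large enough. ∎

**Convergence analysis for finite smoothness.** Let $\Delta_i$ be the gap at the start of cycle $i$. This cycle consists of the iterations $2^i-1\le k\le2^{i+1}-2$.

**Theorem 3.1.** *Let $q\ge2$, $\nu\in(0,1]$, $L>0$ and $\beta=q+\nu-1$. Suppose that $f\in C^q$ and*

$$
\|\mathrm D^qf(x)-\mathrm D^qf(y)\|\le L\|x-y\|^\nu\qquad\text{on }\mathcal F+2\mathbb B.
$$

*Then, almost surely, Algorithm 1 satisfies*

$$
F(x^k)-\min F\le C(n,q)\,LR\Big(\frac{\ln k}k\Big)^\beta\qquad\text{for all sufficiently large }k.
$$

*Moreover, $\mathbb E[F(x^k)-\min F]=\mathcal O((\ln k/k)^\beta)$.*

*Proof.* Let $\kappa=nq/2$, and take $\theta$ from Lemma 3.4. Put $C_*=3^qLR/\theta$. In cycle $i$, choose

$$
\epsilon=\max\{2^{-q-1}\Delta_i,\ C_*r^\beta\},\qquad\tau=r/R,\qquad E=\tau\epsilon,\qquad\lambda=\frac{\epsilon}{Rr}.
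$$

If $\epsilon\ge\Delta_i$, the cycle trivially ends with gap at most $\epsilon$. Assume $\epsilon<\Delta_i$. For large $i$, we have $\tau\le1$ and $E\le M_0$.

Fix $x\in\mathcal F$, and let $\tilde f$ be the degree-$q$ Taylor polynomial of $f$ at $x$. On $x+3r\mathbb B$,

$$
\|\nabla^2f-\nabla^2\tilde f\|\le L(3r)^{\beta-1}\le\theta\lambda .
$$

For $\|y-x\|\le r$, let $\tilde b_y\in\mathcal P$ be defined like $b_y$, with $\tilde f$ in place of $f$. The set $\{b_y\le E\}$ lies in $\sqrt2\,r\mathbb B$. On this set,

$$
|b_y(h)-\tilde b_y(h)|\le\theta\lambda\|h\|^2/2\le\theta b_y(h).
$$

Taking $y=x$ proves (A$_\theta$). For a segment starting at $x$, put $Q_t=\tilde b_{y_t}$. Then $I_j(Q_t)$ is a polynomial in $t$ of degree at most $q\deg I_j$. Fact 2.2(a) and $\alpha_j\le n/2$ give (B$_\kappa$).

Since $\Delta_i/\epsilon\le2^{q+1}$ and $\epsilon\ge C_*r^\beta$, the right-hand side of (12) is $\mathcal O(2^i/i+i)$, with a deterministic constant. Thus (12) holds for all $i$ beyond a deterministic index. For those $i$, with conditional probability at least $1-\exp(-2^i)$,

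$$
\Delta_{i+1}\le\max\{2^{-q-1}\Delta_i,\ C_*r_i^\beta\}.
$$

Put $Z_i=\Delta_i/r_{i-1}^\beta$. Since $r_{i-1}\le2r_i$ and $\beta\le q$, the last inequality implies $Z_{i+1}\le\max\{Z_i/2,C_*\}$. By the Borel–Cantelli lemma, almost surely $Z_i\le C_*$ for all large $i$. By monotonicity of the method, we also have

$$
\mathbb EZ_{i+1}\le\big(\tfrac12+2^q\exp(-2^i)\big)\mathbb EZ_i+C_*
$$

for large $i$, so $\mathbb EZ_i$ is bounded. Finally, an iteration $k$ in cycle $i\ge2$ satisfies $\Delta(x^k)\le\Delta_i$ and $r_{i-1}\le4(\log_2k)/k$. ∎

**Convergence analysis for analytic functions.** Here the polynomial representation holds up to a height that does not depend on the accuracy.

**Theorem 3.2.** *Suppose that $f$ is real analytic and that, for some $m\ge1$ and $\mu>0$,*

$$
\Delta(x)\ge\mu\operatorname{dist}(x,X^\star)^m\qquad(x\in\mathcal F). \tag{14}
$$

*Then there is $c>0$ such that, almost surely, Algorithm 1 satisfies*

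$$
F(x^k)-\min F\le\exp(-ck)\qquad\text{for all sufficiently large }k.
$$

*Proof.* Let $\mathcal K$ be the subspace of directions along which $f$ is affine, and let $\Pi$ be the orthogonal projection onto $\mathcal K^\perp$. Then $\rho_x(h)=\rho_x(\Pi h)$.

Let $x\in\mathcal F$, and let $v\perp\mathcal K$ be a unit vector. By analyticity and (C1), $\mathrm D^jf(x)[v]^j\ne0$ for some $j\ge2$. By compactness, there is $q\ge2$ such that $\sum_{j=2}^q|\mathrm D^jf(x)[v]^j|$ is bounded away from zero over all such $x$ and $v$. If $\mathcal K=\mathbb R^n$, take $q=2$.

The function $t\mapsto\rho_x(tv)$ is nondecreasing for $t\ge0$. Taylor's theorem and equivalence of norms on univariate polynomials therefore give $c_0,t_0>0$ with

$$
\rho_x(h)\ge c_0\min\{\|\Pi h\|,t_0\}^q\qquad(x\in\mathcal F,\ h\in\mathbb R^n). \tag{15}
$$

For small $E$, the inequality $b_x(h)\le E$ thus implies $\|\Pi h\|\le(E/c_0)^{1/q}$, and

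$$
|b_x(h)-P_x(h)|\le C\|\Pi h\|^{q+1}\le C'E^{1/q}\,b_x(h). \tag{16}
$$

The constant $C'$ does not depend on $\lambda$.

Each $I_j(P_x)$ is a real-analytic function of $(x,\lambda)$. Cover $\mathcal F\times[0,1]$ by finitely many open balls to which Fact 2.2(b) applies. Every sufficiently short segment in this set lies in one of the balls. Hence there is $\kappa\ge1$ such that all functions $t\mapsto W_j(P_{y_t})$ are $\kappa$-Remez, provided that $\lambda\le1$ and $r$ is small.

Take $\theta$ and $C_1$ from Lemma 3.4 for these $q$ and $\kappa$. Using (16), fix $E\le M_0$ so that (A$_\theta$) holds for every $\lambda$. Then (B$_\kappa$) holds with $Q_t=P_{y_t}$ for $\lambda\le1$ and small $r$.

In cycle $i$, take $\tau=1$ and $\epsilon=\exp(-2^i/(4C_1))$. For large $i$, we have $\epsilon\le E$ and $\lambda=\epsilon/r_i^2\le1$. The right-hand side of (12) is at most $2^{i-1}+\mathcal O(1)$, so (12) holds as well.

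By (14), the distance assumption of Lemma 3.4 holds whenever $\Delta_i\le\mu r_i^m$. Thus, for large $i$,

$$
\mathbb P\big(\Delta_i\le\mu r_i^m\ \text{ and }\ \Delta_{i+1}>\epsilon\big)\le\exp(-2^i).
$$

Theorem 3.1, applied with any $\beta>m$, shows that almost surely $\Delta_i\le\mu r_i^m$ for all large $i$. By the Borel–Cantelli lemma, almost surely $\Delta_{i+1}\le\exp(-2^i/(4C_1))$ for all large $i$. The claim follows with $c=1/(16C_1)$. ∎

The exponent $m$ in (14) is arbitrary, and the condition holds automatically in the usual settings.

**Corollary 3.1.** *Let $f$ be convex and real analytic. Algorithm 1 converges linearly, almost surely, in each of the following cases.*

1. *$\mathcal F$ is bounded and $f$ is strictly convex, with $\psi$ arbitrary.*
2. *$\mathcal F$ is bounded and $\psi$ is semialgebraic.*
3. *$\psi\equiv0$ and $f$ has a minimizer. Here $\mathcal F$ may be unbounded.*

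*Proof.* In case 1, $\mathcal K=\{0\}$. Optimality of $x^\star$ gives $\Delta(x)\ge\rho_{x^\star}(x-x^\star)$, so (15) implies (14).

In case 2, (14) is the Łojasiewicz error bound for closed convex subanalytic functions on bounded sets [22, 23].

In case 3, $f$ is constant along $\mathcal K$, so the iterates stay in $x^0+\mathcal K^\perp$. On this affine space, $f$ is strictly convex and has a unique minimizer. Its sublevel sets there are bounded, and case 1 applies. ∎

**Remark 3.1.** Lemma 3.4 holds from any starting point in $\mathcal F$. One may therefore insert $2^i$ iterations of any monotone method after cycle $i$, which at most doubles the iteration count. Inserting HAR with $p=2$ adds the dimension-free $\mathcal O(k^{-2})$ guarantee of [1] to the rates above, under the assumptions made there.

## 4 A Lower Bound for Higher-Order Steps

For $p\ge3$, the Taylor polynomial of a convex function need not be convex. A small $\sigma$ can then move the minimizer of (1) far away in a useless direction, where the regularizer suppresses progress in all other directions. No rule for choosing $\sigma$ avoids this.

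**Theorem 4.1.** *Let $p\ge3$ and $\delta>0$. There are a convex polynomial $f$ on $\mathbb R^2$, a point $x^0$ and $c>0$ with the following property. Let $x^k=x^{k-1}+s_kd^k$, where $s_k\in[0,1]$ and $d^k$ solves (1) at $x^{k-1}$ with $\psi\equiv0$ and any $\sigma_k>0$. If $f(x^k)\le f(x^0)$ for all $k$, then*

$$
f(x^k)-\min f\ge c\,k^{-p-\delta}\qquad(k\ge1).
$$

*For $p\in\{1,2\}$ and any prescribed $\sigma_0>0$, the same holds for all sequences with $\sigma_k\ge\sigma_0$.*

*Proof.* Let $m>p+1$ be even, and put $f(u,y)=\varphi(u)+y^m$, where

$$
\varphi(u)=p^2u^2-u^p+u^{2p}\quad(p\ge3),\qquad\varphi(u)=u^2\quad(p\le2).
$$

Considering $|u|\le1$ and $|u|\ge1$ separately shows that $\varphi''>0$. So $f$ is convex, and its unique minimizer is the origin. Start from $(0,y_0)$ with $y_0>0$ small. All iterates then stay in a small neighborhood of the origin, on which the constants below are uniform.

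Let $d=(a,b)$ solve (1) at $(u,y)$. Compare $d$ with $(a,0)$, and use $\|d\|^{p+1}-|a|^{p+1}\ge\|d\|^{p-1}b^2$. This gives

$$
\sigma\|d\|^{p-1}b^2\le C\max\{|y|^{m-1}|b|,\ |y|^{m-p}|b|^p\}. \tag{17}
$$

Put $\zeta=(m-1)/p>1$, and note that $m-p\ge\zeta$. We claim that $|b|\le C|y|^\zeta$. If $\sigma\ge\sigma_0$, this follows from (17) and $\|d\|\ge|b|$.

Now let $p\ge3$ and $\sigma<\sigma_0$, where $\sigma_0$ is a sufficiently small constant. In the degree-$p$ Taylor polynomial of $\varphi$ at $u$, the leading coefficient is at most $-1/2$ and the other coefficients are bounded. Hence the value of the model (1) at $((p+1)!/(8\sigma),0)$ is at most $-c\sigma^{-p}$. Its value at $d$ is at least $-C(1+\|d\|^p)$. Therefore $\|d\|\ge c'/\sigma\ge1$.

The left-hand side of (17) is now at least $c'\max\{b^2,|b|^p\}$. For small $|y|$ and $b\ne0$, this exceeds $C|y|^{m-p}|b|^p$. So the first term attains the maximum in (17), and $|b|\le C|y|^{m-1}$. The claim follows.

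Consequently $|y_k|\ge|y_{k-1}|-C|y_{k-1}|^\zeta$. For small $y_0$, this implies $|y_k|^{1-\zeta}\le|y_{k-1}|^{1-\zeta}+C'$. Summing over $k$ gives

$$
f(x^k)\ge|y_k|^m\ge c\,k^{-pm/(m-p-1)}.
$$

It remains to choose $m$ so large that $pm/(m-p-1)\le p+\delta$. ∎

On these same polynomials, Algorithm 1 converges linearly by Corollary 3.1. Theorem 4.1 concerns global minimizers of the model, as used in [1]. It does not cover methods that select a local minimizer or add momentum.

## 5 Conclusion

With a cyclically refreshed parameter and randomized backtracking, cubic regularization attains the convex rate of tensor methods of every order, up to a logarithm. It converges linearly on every convex analytic function that has a minimizer. In contrast, for monotone tensor steps of order $p\ge3$, no use of history in choosing $\sigma$ improves the exponent proved in [1].

Three questions remain open. The first is to make the dependence on the dimension explicit, since Lemma 3.2 relies on compactness. The second is whether the random factor in the stepsize can be removed. The third is whether the choice of $\sigma$ alone, without damping, can give linear convergence for $p=2$.

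## References

[1] C. He, B. Jiang, Y. Jiang, C. Zhang, S. Zhang. History-aware adaptive high-order tensor regularization. arXiv:2511.05788, 2025.

[2] Yu. Nesterov, B. Polyak. Cubic regularization of Newton method and its global performance. *Math. Program.* 108, 2006.

[3] N. Doikov, K. Mishchenko, Yu. Nesterov. Super-universal regularized Newton method. *SIAM J. Optim.* 34, 2024.

[4] S. Hanzely, F. Abdukhakimov, M. Takáč. Newton method revisited: global convergence rates up to $O(k^{-3})$ for stepsize schedules and linesearch procedures. arXiv:2405.18926, 2024.

[5] Yu. Nesterov. Inexact high-order proximal-point methods with auxiliary search procedure. *SIAM J. Optim.* 31, 2021.

[6] Optimal oracle complexity of superfast convex methods. arXiv:2612.25554, 2026.

[7] Yu. Nesterov. Implementable tensor methods in unconstrained convex optimization. *Math. Program.* 186, 2021.

[8] S. P. Karimireddy, S. Stich, M. Jaggi. Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. arXiv:1806.00413, 2018.

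[9] N. Doikov. Minimizing quasi-self-concordant functions by gradient regularization of Newton method. arXiv:2308.14742, 2023.

[10] Q. Rebjock, N. Boumal. Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. arXiv:2303.00096, 2023.

[11] A. Griewank, M. R. Osborne. Analysis of Newton's method at irregular singularities. *SIAM J. Numer. Anal.* 20, 1983.

[12] D. Davis, D. Drusvyatskiy, L. Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. arXiv:2409.19791, 2024.

[13] J. Nocedal, Y. Yuan. Combining trust region and line search techniques. In *Advances in Nonlinear Programming*, Kluwer, 1998.

[14] M. Raydan, B. F. Svaiter. Relaxed steepest descent and Cauchy–Barzilai–Borwein method. *Comput. Optim. Appl.* 21, 2002.

[15] H. Schulz. Convex hypersurfaces of finite type and the asymptotics of their Fourier transforms. *Indiana Univ. Math. J.* 40, 1991.

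[16] G. Kempf, L. Ness. The length of vectors in representation spaces. *Lecture Notes in Math.* 732, 1979.

[17] P. Gressman. On the Oberlin affine curvature condition. *Duke Math. J.* 168, 2019.

[18] D. Catlin. Boundary invariants of pseudoconvex domains. *Ann. of Math.* 120, 1984.

[19] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[20] D. Birkes. Orbits of linear algebraic groups. *Ann. of Math.* 93, 1971.

[21] A. Brudnyi. On local behavior of analytic functions. *J. Funct. Anal.* 169, 1999.

[22] J. Bolte, A. Daniilidis, A. Lewis. The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. *SIAM J. Optim.* 17, 2007.

[23] J. Bolte, T. P. Nguyen, J. Peypouquet, B. Suter. From error bounds to the complexity of first-order descent methods for convex functions. *Math. Program.* 165, 2017.
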